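# CONVERGENCE WITHOUT CONSENSUS OF A DISTRIBUTED ROBBINS-MONRO ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the decentralized Robbins-Monro algorithm when the gossip step need not produce agreement. The gossip matrices are i.i.d. and stochastic, and the only condition on their law is that its mean is irreducible. For i.i.d. observations and Lipschitz local mean fields, under Lyapunov, growth and step-size conditions, we prove that every node almost surely approaches the usual limit set of the mean field. The network splits into $k$ moving clusters of equal weight, where $k$ depends only on the support of the gossip law, and different clusters may find different roots. For doubly stochastic matrices and polynomial step sizes, we prove two central limit theorems on the event that all nodes approach the same regular stable root. The first gives the cost of clustering for the current iterate. The second shows that time averaging at any single node removes this cost. The results are applied to Maximum Likelihood estimation.

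## 1. INTRODUCTION

A network of $N$ agents can search for a root of a weighted sum of local functions by alternating two operations. Each agent makes a stochastic approximation step with its own data, then replaces its iterate by a convex combination of its neighbours' iterates. The weights of these combinations form a random matrix $W_n$. The standard analysis shows first that the agents agree, and then that their common value behaves like a centralized iterate.

Agreement requires an assumption on the network. Bianchi, Fort and Hachem [3], and later Morral, Bianchi and Fort [11], assume that $W_n$ contracts the disagreement in mean square. Koloskova et al. [10] assume such a contraction over a window of steps. Aghajan and Touri [1] allow dependent matrices for convex problems, but require self-loops. A separate literature studies iterates that travel along a random walk [14], or along several walks that exchange information [7, 16].

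The earlier paper of Bianchi, Fort, Hachem and Jakubowicz [4] is an exception: its connectivity condition involves only the mean matrix $\mathbb E(W_1)$. Such a condition cannot distinguish two nodes that average their iterates from two nodes that swap them with probability one half. This raises the question treated here: *what does the algorithm compute when only the mean matrix is known to be connected?*

We answer it under the assumptions of Sections 2 and 3, which include i.i.d. observations and Lipschitz local mean fields. First, irreducibility of $\mathbb E(W_1)$ suffices for every node to approach the usual limit set, although the nodes agree only within $k$ moving clusters. Second, when the noise has full support, the clusters can reach any prescribed isolated local minima of the Lyapunov function. It follows that Theorem 1 of [4], as printed, is valid for a given network if and only if $k=1$. The journal version [3] is not affected. Finally, for doubly stochastic matrices and near a common stable root, the time average at each node has the covariance of the centralized averaged algorithm, whatever $k$ is.

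The network assumptions quoted above all force $k=1$, while non-interacting random walks correspond to $k=N$. Our results cover every i.i.d. law with irreducible mean. On the other hand, [3, 11] allow the law of the observations to depend on all the iterates. We show that convergence can fail in that model when $k\ge2$.

Several tools are borrowed. The construction of the clusters adapts Friedman's weight argument for road colorings [6] from 0-1 matrices to stochastic matrices. For 0-1 matrices, $k$ is the coalescence number of [8]. In the doubly stochastic case, the block structure is essentially that of Protasov and Voynov [13]. We also use the Poisson equation method of [2] and the averaging argument of [12].

Section 2 presents the algorithm and the network model. The results are stated in Section 3 and applied to Maximum Likelihood (ML) estimation in Section 4. Section 5 contains the proofs.

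## 2. ALGORITHM DESCRIPTION AND ASSUMPTIONS

### 2.1. Algorithm

Node $i\in\{1,\dots,N\}$ holds an iterate $\theta_{n,i}\in\mathbb R^d$ and observes $X_{n,i}$ at time $n$. The initial iterates are deterministic.

`[Local step]` Node $i$ forms $\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}$, where $Y_{n,i}:=H_i(\theta_{n-1,i};X_{n,i})$.

`[Gossip step]` Node $i$ sets $\theta_{n,i}=\sum_jW_n(i,j)\,\tilde\theta_{n,j}$.

We stack the local quantities into vectors $\boldsymbol\theta_n$, $X_n$ and $Y_n=H(\boldsymbol\theta_{n-1};X_n)$. For an $N\times N$ matrix $M$ and $x\in\mathbb R^{dN}$, we abbreviate $(M\otimes I_d)x$ to $Mx$. Thus

$$\boldsymbol\theta_n=W_n(\boldsymbol\theta_{n-1}+\gamma_nY_n).\tag{1}$$

### 2.2. Model Assumptions

**A1** a) The matrices $W_n$ are i.i.d., with nonnegative entries and unit row sums.
b) The matrix $\bar W:=\mathbb E(W_1)$ is irreducible.
c) The vectors $X_n$ are i.i.d. and independent of $(W_n)_{n\ge1}$.

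The components of $X_n$ may be dependent. Let $v$ be the positive probability vector such that $v^T\bar W=v^T$, and put $v(A):=\sum_{i\in A}v_i$. Write $\mathbb 1_A$ for the indicator vector of $A$ and $\mathbb 1$ for the all-one vector.

Let $\mathcal S$ be the set of finite products, including $I_N$, of matrices in the support of the law of $W_1$. Define

$$k:=\min\{l:\ \text{some }M\in\mathcal S\text{ has }l\text{ columns whose sum has only positive entries}\}.$$

In words, $k$ is the least number of nodes whose values can together reach the whole network at one instant.

**Proposition 1** *Assume* **A1**a-b). *There are partitions $(A_{n,1},\dots,A_{n,k})$ of the nodes, determined by $W_1,\dots,W_n$, such that with probability one (w.p.1), for all $n$ and $c$,*

$$W_n\mathbb 1_{A_{n-1,c}}=\mathbb 1_{A_{n,c}},\qquad v(A_{n,c})=1/k.\tag{2}$$

*If $W_1$ is doubly stochastic w.p.1, these partitions are all reorderings of one deterministic partition $B_1,\dots,B_k$.*

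We call $A_{n,c}$ the $c$th *cluster* at time $n$. By (2), its members receive values only from $A_{n-1,c}$. Three further consequences follow from (2).

- If $\bar W$ is doubly stochastic, then $v$ is uniform and $k$ divides $N$.
- We have $k=N$ exactly when $W_1$ is a permutation matrix w.p.1.
- If $W_1$ has a positive diagonal w.p.1, the clusters cannot move, so irreducibility gives $k=1$.

## 3. CONVERGENCE ANALYSIS

### 3.1. Notations

The local mean fields, the *mean field* and the cluster averages are

$$h_i(\theta):=\mathbb E\,H_i(\theta;X_{1,i}),\qquad h:=\sum_iv_ih_i,\qquad y_{n,c}:=k\sum_{i\in A_{n,c}}v_i\theta_{n,i}.$$

For $x\in\mathbb R^{dN}$, let $\langle x\rangle:=(x_1+\dots+x_N)/N$. We write $|\cdot|$ for the Euclidean norm and $\mathsf d$ for the distance to a set. The symbol $\mathbb E_n$ denotes conditional expectation given $\mathcal F_n:=\sigma(W_l,X_l:l\le n)$.

### 3.2. Convergence result

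**A2** The steps are deterministic and positive, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. If $\bar W$ is periodic, they are also nonincreasing.

**A3** There is a differentiable function $V:\mathbb R^d\to\mathbb R^+$ such that:
a) $\nabla V$ is Lipschitz.
b) $\nabla V^Th\le0$.
c) The sets $\{V\le M\}$ are compact.

**A4** a) For some constant $C$, $\mathbb E|H_i(\theta;X_{1,i})|^2\le C(1+V(\theta))$ for all $i$ and $\theta$.
b) Each $h_i$ is Lipschitz.

Put $\mathcal L:=\{\nabla V^Th=0\}$. When $h=-\nabla V$, this is the set of roots of $h$.

**Theorem 1** *Assume* **A1**–**A4**. *W.p.1, the sequence $(\boldsymbol\theta_n)$ is bounded,*

$$\lim_{n\to\infty}\ \max_c\ \max_{i\in A_{n,c}}|\theta_{n,i}-y_{n,c}|=0,$$

*and each sequence $(y_{n,c})_n$ converges to a connected component of $\mathcal L$. In particular, $\mathsf d(\theta_{n,i},\mathcal L)\to0$ for every node $i$.*

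Although the clusters never exchange information, they all solve the same equation. If their limits differ, a node may jump between these limits as the clusters pass through it. Assumption **A1**b) cannot be weakened, since otherwise some group of nodes never hears from the rest of the network. The next result shows that different limits do occur.

**Theorem 2** *Assume* **A1**–**A4**, *and suppose that the law of $H(\boldsymbol\theta;X_1)$ has full support in $\mathbb R^{dN}$ for every $\boldsymbol\theta$. Let $t_1,\dots,t_k$ be local minimizers of $V$, not necessarily distinct, which are isolated points of $\mathcal L$. From any initial condition, there is a positive probability that $y_{n,c}\to t_c$ for every $c$.*

In [4], the matrices are i.i.d. and doubly stochastic, and $\bar W-\mathbb 1\mathbb 1^T/N$ has spectral radius less than one. Theorem 1 of that paper asserts that the nodes reach a consensus and that $\langle\boldsymbol\theta_n\rangle$ converges to a connected component of $\mathcal L$.

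**Corollary 1** *Fix a law of $W_1$ satisfying the network assumptions of [4]. The conclusion of [4, Theorem 1] holds for all problems satisfying its other assumptions, with deterministic initial iterates, if and only if $k=1$. For prime $N$, it therefore holds unless $W_1$ is a permutation matrix w.p.1.*

Two examples with $d=1$ show the limits of Theorem 1.

*A constant mean cannot replace a constant law.* Take $N=2$ and $H_i(\theta;x)=2\sin(\pi\theta/2)-\theta$, so that **A3** and **A4** hold with $V'=-h$. Let

$$W_n=\frac{\Pi_n+\gamma_n\mathbb 1\mathbb 1^T/2}{1+\gamma_n},$$

where the $\Pi_n$ are independent uniform permutation matrices. Every $W_n$ has mean $\mathbb 1\mathbb 1^T/2$. Started at $(1,-1)$, the iterates remain equal to $\pm(1,-1)$, although $h(\pm1)\ne0$.

*The observations cannot depend freely on the other nodes.* Suppose that $W_1$ is doubly stochastic and $k\ge2$. The model of [3, 4] allows $Y_{n,i}=\theta_{n-1,i}-2\langle\boldsymbol\theta_{n-1}\rangle$, whose mean field is $-\theta$. Starting from $k\mathbb 1_{A_{0,1}}-\mathbb 1$, we obtain $\boldsymbol\theta_n=(k\mathbb 1_{A_{n,1}}-\mathbb 1)\prod_{l\le n}(1+\gamma_l)$, which diverges.

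### 3.3. Fluctuations

**A5** a) $W_1$ is doubly stochastic w.p.1, and $\gamma_n=\gamma_1n^{-\alpha}$ with $1/2<\alpha<1$.
b) The point $\theta_\star$ is a root of $h$, each $h_i$ is $C^2$ near $\theta_\star$, and all eigenvalues of the Jacobian $D$ of $h$ at $\theta_\star$ have negative real part.
c) $\mathbb E|H_i(\theta;X_{1,i})-H_i(\theta_\star;X_{1,i})|^2\to0$ as $\theta\to\theta_\star$, for each $i$.
d) The event $\Omega_\star:=\{\boldsymbol\theta_n\to\mathbb 1\otimes\theta_\star\}$ has positive probability.

For block indices $b,b'\in\{1,\dots,k\}$, set

$$G_n(b):=\frac kN\sum_{j\in B_b}H_j(\theta_\star;X_{n,j}),\qquad m(b):=\mathbb E\,G_1(b),\qquad P(b,b'):=\mathbb P(W_1\mathbb 1_{B_{b'}}=\mathbb 1_{B_b}).$$

The matrix $P$ is doubly stochastic, and it inherits irreducibility from $\bar W$. Since $\sum_bm(b)=0$, the equation $g-Pg=m$ has a solution. Define $\Upsilon:=\operatorname{Cov}\langle H(\mathbb 1\otimes\theta_\star;X_1)\rangle$ and

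$$\Lambda:=\frac1k\sum_b\operatorname{Cov}G_1(b)+\frac1k\sum_{b,b'}P(b,b')\big(g(b')-Pg(b)\big)\big(g(b')-Pg(b)\big)^T.\tag{3}$$

**Theorem 3** *Assume* **A1**–**A5** *and let $\bar{\boldsymbol\theta}_n:=n^{-1}\sum_{l\le n}\boldsymbol\theta_l$. Under $\mathbb P(\,\cdot\,|\,\Omega_\star)$, the following limits hold in distribution.*

*a) For every node $i$, $\gamma_n^{-1/2}(\theta_{n,i}-\theta_\star)\to\mathcal N(0,\Sigma)$, where $D\Sigma+\Sigma D^T=-\Lambda$.*

*b) $\sqrt n\,(\bar{\boldsymbol\theta}_n-\mathbb 1\otimes\theta_\star)\to\mathbb 1\otimes Z$, where $Z\sim\mathcal N(0,D^{-1}\Upsilon D^{-T})$.*

For $k=1$ we have $\Lambda=\Upsilon$, as in [3]. If the sensors are independent, the first term of (3) equals $k\Upsilon$. The second term is due to the differences between the blocks that a cluster visits. Neither effect appears in b): the time averages agree up to $o_P(n^{-1/2})$ and have the centralized covariance.

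## 4. APPLICATION TO MAXIMUM LIKELIHOOD ESTIMATION

Let sensor $i$ have a parametric density $f_i(\,\cdot\,;\theta)$, and take $H_i=\nabla_\theta\log f_i$. Suppose that the sensors are independent and the model is well specified, with true parameter $\theta_\star$. Assume **A1**–**A5** and the usual identities

$$h_i(\theta_\star)=0,\qquad \operatorname{Cov}H_i(\theta_\star;X_{1,i})=-\nabla h_i(\theta_\star)=F_i.$$

With $F:=\sum_iF_i$, we get $D=-F/N$, $\Upsilon=F/N^2$ and $\Lambda=k\Upsilon$. Hence

$$\Sigma=\frac{k}{2N}\,I_d,\qquad D^{-1}\Upsilon D^{-T}=F^{-1}.$$

The covariance of the current iterate is exactly $k$ times the centralized one. On $\Omega_\star$, the time average at each node nevertheless has the Cramér-Rao covariance of the entire network.

**Comments on the Network Model.** Both of the following networks satisfy the assumptions of [4].

- On a connected graph, a uniformly chosen edge wakes up, and its endpoints swap their iterates with probability $1/2$. The mean matrix is that of the pairwise gossip of [5], but $k=N$.
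- On a ring of even length, with probability $1/2$ all nodes take the average of their two neighbours, and otherwise nothing is sent. Here $k=2$, and the blocks are the even and the odd nodes.

**A model in which consensus fails.** Let $d=1$ and $s(\theta)=(\theta,\sqrt5\cos\theta,\sqrt5\sin\theta)^T$. This models a coarse measurement of a delay, together with a measurement of its phase. The sensors are independent, with $f_i(\,\cdot\,;\theta)=\mathcal N(s(\theta),I_3)$ and $\theta_\star=0$. The score $s'(\theta)^T(X_{n,i}-s(\theta))$ is Gaussian with variance $6$ and mean $-V'(\theta)$, where

$$V(\theta)=\theta^2/2+5(1-\cos\theta).$$

The set $\mathcal L$ is finite, and the score is Lipschitz in $\theta$ with a square integrable constant. Assumptions **A3** and **A4** hold, as do their counterparts in [4].

Since $V'(3\pi/2)<0<V'(2\pi)$, the function $V$ has a local minimizer $t\in(3\pi/2,2\pi)$, in addition to $0$. Let $\bar W$ be doubly stochastic and $k\ge2$. By Theorem 2, with positive probability one cluster converges to $t$ and the others converge to $0$, even if all nodes start at the true parameter. On this event $\langle\boldsymbol\theta_n\rangle\to t/k\in(0,\pi)$, where $V'>0$. Thus consensus fails, and the network average converges to a point outside $\mathcal L$.

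## 5. PROOFS

Throughout, $C$ denotes a deterministic constant that may change from line to line.

### 5.1. Proof of Proposition 1

For $M\in\mathcal S$, put $M[A]:=\{i:(M\mathbb 1_A)_i>0\}$ and $M[j]:=M[\{j\}]$. Then $(M'M)[A]=M'[M[A]]$. Let $w$ be the maximum of $v(M[j])$ over $M\in\mathcal S$ and $j$. Call a set $M[j]$ of weight $w$ a *cell*.

*Step 1: if $A$ is a cell and $M\in\mathcal S$, then $M[A]$ is a cell and $M\mathbb 1_A=\mathbb 1_{M[A]}$.* For $W$ in the support, $W[A]$ has the form $M'[j]$. Hence

$$v^TW\mathbb 1_A\le v(W[A])\le w.$$

The left side is continuous in $W$ and has mean $v^T\bar W\mathbb 1_A=w$. Both inequalities are therefore equalities on the support. Since $v$ is positive, the claim holds for $W$, and then for products by induction. In particular, the rows of $M$ indexed by $M[A]$ are supported on $A$, and the other rows vanish on $A$.

*Step 2: for every node $i$, some $M'[i]$ is a cell.* Take a cell $M_0[j]$. By irreducibility, there is $M_1\in\mathcal S$ with $M_1(j,i)>0$. Then $(M_0M_1)[i]$ contains $M_0[j]$, and equals it by maximality.

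*Step 3: the cells of one matrix cover the network.* Choose $M_\star\in\mathcal S$ with the largest possible number $l$ of disjoint cells $M_\star[j_1],\dots,M_\star[j_l]$. Suppose that a node $i$ lies in none of them. Choose $j$ with $M_\star(i,j)>0$, and $M'$ as in Step 2.

The set $(M'M_\star)[j]$ contains the cell $M'[i]$, so it equals that cell. The sets $(M'M_\star)[j_c]$ are cells by Step 1. A row of $M'$ indexed by $(M'M_\star)[j_c]$ is supported on $M_\star[j_c]$, which does not contain $i$. These $l+1$ cells are therefore disjoint, a contradiction.

Thus $lw=1$ and $k\le l$. At least $l$ sets of weight at most $w$ are needed to cover the network, so $k=l$.

*Step 4: conclusion.* Let $\mathcal A$ be the set of ordered partitions into $k$ cells. By Step 1, each $M\in\mathcal S$ maps $a\in\mathcal A$, cell by cell, to a partition $M[a]\in\mathcal A$. Setting $a_0=(M_\star[j_c])_c$ and $a_n=(A_{n,c})_c:=W_n[a_{n-1}]$ gives (2).

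For every $a\in\mathcal A$, the partition $M_\star[a]$ is a reordering of $a_0$. Indeed, if $A$ is the cell of $a$ containing $j_c$, then $M_\star[j_c]\subset M_\star[A]$, and the two weights are equal.

If $M_\star$ is doubly stochastic, $M_\star\mathbb 1_A=\mathbb 1_{A'}$ implies $M_\star^T\mathbb 1_{A'}=\mathbb 1_A$: the vector $M_\star^T\mathbb 1_{A'}$ equals one on $A$, and its entries sum to $|A'|=|A|$. So $a_0$ determines every $a\in\mathcal A$ up to order. ∎

### 5.2. Proof of Theorem 1

*Step 1: agreement within clusters.* For $a\in\mathcal A$, let $\delta(x,a)$ be the maximum of $|x_i-x_j|$ over pairs $i,j$ in a common cell of $a$. By Step 1 of Section 5.1, $\delta(Mx,M[a])\le\delta(x,a)$ for all $M\in\mathcal S$.

We may assume that $M_\star$ is a product of $q\ge1$ matrices of the support, by multiplying it on the left by one of them. Let $2\varepsilon$ be its smallest positive entry. With probability $p>0$, the matrix $M=W_q\cdots W_1$ is entrywise within $\varepsilon$ of $M_\star$.

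On that event, $M[j_c]=M_\star[j_c]$ by maximality. As in Step 4 above, these sets are the cells of $M[a]$. All rows indexed by $M[j_c]$ give weight at least $\varepsilon$ to $j_c$, so $\delta(Mx,M[a])\le(1-\varepsilon)\delta(x,a)$. Define

$$Q(x,a):=\sum_{l=0}^{q-1}\mathbb E\,\delta\big(W_l\cdots W_1x,\ (W_l\cdots W_1)[a]\big)^2.$$

Then $\delta^2\le Q\le q\delta^2$, the function $\sqrt{Q(\cdot,a)}$ is a seminorm, and

$$\mathbb E\,Q(W_1x,W_1[a])\le Q(x,a)-p\varepsilon\,\delta(x,a)^2\le(1-p\varepsilon/q)\,Q(x,a).$$

Put $Q_n=Q(\boldsymbol\theta_n,a_n)$ and $\delta_n=\delta(\boldsymbol\theta_n,a_n)$. Since $W_n$ is independent of $(\mathcal F_{n-1},X_n)$, there is $\rho<1$ such that

$$\mathbb E_{n-1}Q_n\le\rho\,Q_{n-1}+C\gamma_n^2\,\mathbb E_{n-1}|Y_n|^2.\tag{4}$$

*Step 2: the recursion of one cluster.* Fix $c$ and omit it from the notation. By (1) and (2),

$$y_n=k\sum_{j\in A_{n-1}}(v^TW_n)_j\,(\theta_{n-1,j}+\gamma_nY_{n,j}),$$

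and the weights in this sum add up to one. Consequently,

$$|y_n-y_{n-1}|\le\delta_{n-1}+\gamma_n|Y_n|,\qquad \mathbb E_{n-1}y_n=y_{n-1}+\gamma_nk\sum_{j\in A_{n-1}}v_jh_j(\theta_{n-1,j}).\tag{5}$$

The drift involves only the nodes currently in the cluster. To correct for this, set $u_n:=k\mathbb 1_{A_n}-\mathbb 1$. By (2), $v^Tu_n=0$ and $\mathbb E_{n-1}u_n=\bar Wu_{n-1}$. Define the deterministic matrices

$$R_n:=\sum_{l\ge0}\gamma_{n+1+l}\,(\bar W^l-\mathbb 1v^T).$$

If $\bar W$ is aperiodic, $\bar W^l-\mathbb 1v^T$ decays geometrically, and Young's inequality gives $\sum_n\|R_n\|^2<\infty$. For any irreducible $\bar W$, the partial sums of $\bar W^l-\mathbb 1v^T$ are bounded. If the steps are nonincreasing, summation by parts then gives $\|R_n\|\le C\gamma_{n+1}$. In both cases $\eta_n:=\gamma_n+\|R_{n-1}\|+\|R_n\|$ is square summable, and

$$R_{n-1}u_{n-1}=\gamma_nu_{n-1}+R_n\bar Wu_{n-1}.$$

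The random function $\kappa_n(t):=\sum_jv_j(R_nu_n)_j\,h_j(t)$ therefore satisfies

$$\mathbb E_{n-1}\kappa_n(t)=\kappa_{n-1}(t)+\gamma_nh(t)-\gamma_nk\sum_{j\in A_{n-1}}v_jh_j(t).\tag{6}$$

Let $z_n:=y_n+\kappa_n(y_n)$. Combining (5) and (6), we obtain

$$z_n=z_{n-1}+\gamma_nh(z_{n-1})+\xi_n+e_n,\tag{7}$$

where

$$\begin{aligned}\xi_n&:=y_n+\kappa_n(y_{n-1})-\mathbb E_{n-1}\big[y_n+\kappa_n(y_{n-1})\big],\\ e_n&:=\kappa_n(y_n)-\kappa_n(y_{n-1})+\gamma_n\big(h(y_{n-1})-h(z_{n-1})\big)+\gamma_nk\sum_{j\in A_{n-1}}v_j\big(h_j(\theta_{n-1,j})-h_j(y_{n-1})\big).\end{aligned}$$

*Step 3: stability.* Let $L$ be a Lipschitz constant of $\nabla V$. As $V\ge0$, we have $|\nabla V|^2\le2LV$, so $\sqrt{1+V}$ is Lipschitz. By **A4**a), every $\boldsymbol\theta_n$ is square integrable and $|h_j|\le C\sqrt{1+V}$. Hence

$$|z_n-y_n|\le C\|R_n\|\sqrt{1+V(y_n)}.$$

Beyond a deterministic time, $1+V(y_n)$ and $1+V(z_n)$ are thus within a factor of two of each other. We consider only such $n$ from now on. For a constant $K\ge1$, set

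$$U_n:=1+\sum_cV(z_{n,c})+KQ_n,\qquad \Delta_n:=\delta_{n-1}^2+\eta_n^2U_{n-1}.$$

With constants independent of $K$, we have $1+V(\theta_{n,i})\le CU_n$ and $\mathbb E_{n-1}|Y_n|^2\le CU_{n-1}$. By (5) and **A4**b),

$$\mathbb E_{n-1}|\xi_n|^2+\mathbb E_{n-1}|z_n-z_{n-1}|^2\le C\Delta_n,\qquad \mathbb E_{n-1}|e_n|^2\le C\eta_n^2\Delta_n.\tag{8}$$

Put $\varphi:=-\nabla V^Th\ge0$. Taylor's inequality gives

$$V(z_n)\le V(z_{n-1})-\gamma_n\varphi(z_{n-1})+\nabla V(z_{n-1})^T(\xi_n+e_n)+\tfrac L2|z_n-z_{n-1}|^2.\tag{9}$$

The conditional mean of the last two terms is at most $C\Delta_n$, because $\eta_n\sqrt{U_{n-1}\Delta_n}\le\Delta_n$. Sum over the clusters, add $K$ times (4), and choose $K$ large. This yields

$$\mathbb E_{n-1}U_n\le(1+C\eta_n^2)U_{n-1}-Q_{n-1}-\gamma_n\sum_c\varphi(z_{n-1,c}).\tag{10}$$

As in [15], $U_n/\prod_{l\le n}(1+C\eta_l^2)$ is a nonnegative supermartingale, so $(U_n)$ is bounded w.p.1. Taking expectations in (10) also gives

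$$\sup_n\mathbb EU_n<\infty,\qquad\sum_n\mathbb E\Delta_n<\infty,\qquad\sum_n\gamma_n\,\mathbb E\varphi(z_{n-1})<\infty.$$

It follows that w.p.1 the iterates are bounded, $\delta_n\to0$ and $z_n-y_n\to0$. By (8), the series $\sum\xi_n$ and $\sum|e_n|$ converge w.p.1.

*Step 4: limit points.* Fix a path with these properties and with $\sum\gamma_n\varphi(z_{n-1})<\infty$. Let $\varepsilon>0$. By (7) and the uniform continuity of $\varphi$ on compact sets, there is $\tau>0$ such that, for large $n$,

$$|\varphi(z_l)-\varphi(z_n)|\le\varepsilon\quad\text{whenever } l\ge n\text{ and }\gamma_{n+1}+\dots+\gamma_l\le\tau.$$

Since $\sum\gamma_l=\infty$, this implies

$$\tau\,(\varphi(z_n)-\varepsilon)\le\sum_{l\ge n}\gamma_{l+1}\varphi(z_l)\longrightarrow0.$$

Hence $\varphi(z_n)\to0$, and all limit points of $(z_n)$ lie in $\mathcal L$. They form a connected set, because $(z_n)$ is bounded and $z_n-z_{n-1}\to0$. ∎

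### 5.3. Proofs of Theorem 2 and Corollary 1

Each $t_c$ is a strict local minimizer, since any nearby point with the same value would belong to $\mathcal L$. Choose $r,\omega>0$ such that, for every $c$:

- $t_c$ is the only point of $\mathcal L$ within distance $2r$ of $t_c$;
- $V(t)\ge V(t_c)+3\omega$ whenever $r\le|t-t_c|\le2r$.

For $0<\varepsilon\le1$, let $E_n$ be the event that $|\theta_{n,i}-t_c|\le\varepsilon$ for all $c$ and all $i\in A_{n,c}$. It has positive probability. Indeed, the local step can bring each $A_{n-1,c}$ within $\varepsilon$ of $t_c$ by the support assumption, and the gossip step only takes convex combinations within clusters.

Take $\varepsilon$ small and $n$ large. On $E_n$ we then have $|z_{n,c}-t_c|\le r$, $V(z_{n,c})\le V(t_c)+\omega$, $U_n\le C$ and $Q_n\le C\varepsilon^2$. By (10), $\sup_{l\ge n}\mathbb E_nU_l\le C$ on $E_n$. Then (4) gives

$$\sum_{l>n}\mathbb E_n\Delta_l\le\sigma:=C\Big(\varepsilon^2+\sum_{l>n}\eta_l^2\Big),$$

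and $\sigma$ can be made arbitrarily small.

Let $T$ be the first time $l\ge n$ at which $|z_{l,c}-t_c|>r$ for some $c$. By (8), conditionally on $\mathcal F_n$ and on $E_n$:

- $\sum_{l>n}|z_l-z_{l-1}|^2$ has mean at most $C\sigma$;
- $\sum_{l>n}|e_l|$ has mean at most $C\sqrt\sigma$;
- the martingale with increments $\nabla V(z_{l-1})^T\xi_l$, $l>n$, stopped at $T$, has second moment at most $C\sigma$.

Apply the inequalities of Markov and Doob, and sum (9). For small $\sigma$, with conditional probability at least $1/2$, all later jumps of all the $z_{l,c}$ have length at most $r$, and $V(z_{l,c})\le V(t_c)+2\omega$ up to time $T$ inclusive.

On this event $T=\infty$, since otherwise some $z_{T,c}$ would lie in a shell where $V\ge V(t_c)+3\omega$. Theorem 1 now gives $y_{l,c}\to t_c$ for each $c$. This proves Theorem 2.

The network assumptions of [4] imply that $\bar W$ is irreducible and aperiodic. When $k\ge2$, the last example of Section 4 contradicts the conclusion of [4, Theorem 1].

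When $k=1$, we have $u_n=0$ and $z_n=y_n=\langle\boldsymbol\theta_n\rangle$. Equation (7) holds with $\xi_n=\gamma_n(\langle Y_n\rangle-\mathbb E_{n-1}\langle Y_n\rangle)$ and $e_n=\gamma_n(\mathbb E_{n-1}\langle Y_n\rangle-h(y_{n-1}))$. In [4], $W_n$ is independent of $X_n$ and of the past, and $h$ is continuous. Its assumption A4a) gives

$$\mathbb E_{n-1}|Y_n|^2\le CU_{n-1},\qquad|h|^2\le C(1+V),\qquad|e_n|\le C\gamma_n\delta_{n-1}.$$

Thus (4) and (8) hold, and the rest of Steps 3 and 4 applies unchanged. The statement for prime $N$ follows because $k$ divides $N$. ∎

### 5.4. Proof of Theorem 3

Translate so that $\theta_\star=0$. Now $\eta_n\le C\gamma_n$. By (4), (8) and the bound on $\mathbb EU_n$,

$$\mathbb E\delta_n^2+\mathbb E|z_n-y_n|^2+\mathbb E|\xi_n|^2\le C\gamma_n^2,\qquad\mathbb E|e_n|^2\le C\gamma_n^4.$$

*Step 1: localization.* Since $D$ is stable, there are a Euclidean norm $|\cdot|_\star$ and constants $r,\lambda>0$ such that $|t+\gamma_nh(t)|_\star\le(1-\lambda\gamma_n)|t|_\star$ for $|t|\le r$ and large $n$. Fix a large $\nu$. Let $\chi_n$ be the indicator of the event that $|z_{l,c}|\le r$ for all $c$ and all $\nu\le l\le n$. From (7) and Young's inequality,

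$$\mathbb E\big[|z_n|_\star^2\chi_n\big]\le(1-\lambda\gamma_n)\,\mathbb E\big[|z_{n-1}|_\star^2\chi_{n-1}\big]+C\gamma_n^2.$$

Therefore

$$\mathbb E\big[|\boldsymbol\theta_n|^2\chi_n\big]\le C\gamma_n.\tag{11}$$

As $\nu$ grows, the events $\{\chi_n=1\text{ for all }n\ge\nu\}$ increase and cover $\Omega_\star$ up to a null set. To show that a sum is negligible in probability on $\Omega_\star$, we may thus discard its first $\nu$ terms and multiply its $l$th term by $\chi_{l-1}$. We do so without further mention.

Let $D_j$ be the Jacobian of $h_j$ at $0$. By **A4**b) and **A5**b), $h_j(t)=h_j(0)+D_jt+O(|t|^2)$ on all of $\mathbb R^d$. The variables

$$\psi_{l,j}:=Y_{l,j}-h_j(\theta_{l-1,j})-H_j(0;X_{l,j})+h_j(0)$$

are martingale differences. By **A4**a), **A5**c) and (11), $\mathbb E[|\psi_l|^2\chi_{l-1}]\to0$.

*Step 2: time averages.* Summing (1) gives

$$(I_N-\bar W)\sum_{l\le n}\boldsymbol\theta_{l-1}=\boldsymbol\theta_0-\boldsymbol\theta_n+\sum_{l\le n}(W_l-\bar W)\boldsymbol\theta_{l-1}+\sum_{l\le n}\gamma_lW_lY_l.$$

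The first sum on the right is a martingale with second moment $O(n^{1-\alpha})$, by (11). The second sum has first moment $O(n^{1-\alpha})$. Both are $o_P(\sqrt n)$. The kernel of $I_N-\bar W$ is spanned by $\mathbb 1$, so on $\Omega_\star$,

$$\bar{\boldsymbol\theta}_n=\mathbb 1\otimes\langle\bar{\boldsymbol\theta}_n\rangle+o_P(n^{-1/2}).\tag{12}$$

By double stochasticity,

$$\gamma_l^{-1}\big(\langle\boldsymbol\theta_l\rangle-\langle\boldsymbol\theta_{l-1}\rangle\big)=\langle H(0;X_l)\rangle+\frac1N\sum_jD_j\theta_{l-1,j}+\langle\psi_l\rangle+O(|\boldsymbol\theta_{l-1}|^2).$$

Sum over $l\le n$. The left side is $O_P(n^{\alpha/2})$, by summation by parts and (11). The last two terms contribute $o_P(\sqrt n)$. Using (12), we obtain on $\Omega_\star$

$$\sqrt n\,\bar{\boldsymbol\theta}_n=-\mathbb 1\otimes D^{-1}n^{-1/2}\sum_{l\le n}\langle H(0;X_l)\rangle+o_P(1).$$

The normalized sum converges in distribution to $\mathcal N(0,\Upsilon)$. For each fixed $\nu$, it is independent of $\mathcal F_\nu$ up to a negligible term. Since $\Omega_\star$ can be approximated by events in $\bigcup_\nu\mathcal F_\nu$, the limit is unchanged by conditioning on $\Omega_\star$. This proves b).

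*Step 3: linearization of a cluster.* Write $A_n=B_{b_n}$. Since $v^TW_n=v^T$, the formula for $y_n$, together with (6) at $t=0$, gives

$$\xi_n=\gamma_nG_n(b_{n-1})+\kappa_n(0)-\kappa_{n-1}(0)+\gamma_n\xi_n'.$$

Here $\xi_n'$ is the sum of $(k/N)\sum_{j\in A_{n-1}}\psi_{n,j}$ and the conditionally centered version of $\gamma_n^{-1}(\kappa_n(y_{n-1})-\kappa_n(0))$. It is a martingale difference with $\mathbb E[|\xi_n'|^2\chi_{n-1}]\to0$. By (7) and (11), $x_n:=z_n-\kappa_n(0)$ satisfies

$$x_n=(I_d+\gamma_nD)x_{n-1}+\gamma_n\big(G_n(b_{n-1})+\xi_n'+e_n'\big),\qquad\mathbb E\big[|e_n'|\chi_{n-1}\big]\le C\gamma_n.$$

Put $\Phi_{n,l}:=\gamma_n^{-1/2}\gamma_l\prod_{j=l+1}^n(I_d+\gamma_jD)$. The product is bounded in norm by $C\exp(-\lambda'\sum_{j=l+1}^n\gamma_j)$ for some $\lambda'>0$. Also, $\gamma_{l-1}/\gamma_l=1+o(\gamma_l)$. These facts give the standard estimates

$$\sum_l\|\Phi_{n,l}\|^2\le C,\qquad\max_l\|\Phi_{n,l}\|+\sum_l\gamma_l\|\Phi_{n,l}\|+\sum_l\|\Phi_{n,l}-\Phi_{n,l-1}\|\to0.\tag{13}$$

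The matrices $\Sigma_n:=\sum_l\Phi_{n,l}\Lambda\Phi_{n,l}^T$ converge to $\Sigma$, since

$$\Sigma_n=\frac{\gamma_{n-1}}{\gamma_n}(I_d+\gamma_nD)\Sigma_{n-1}(I_d+\gamma_nD)^T+\gamma_n\Lambda.$$

By (13), the initial condition and the terms $\xi'$ and $e'$ are negligible in $\gamma_n^{-1/2}x_n$. This holds for each of the $k$ clusters, and so for the one containing node $i$ at time $n$. Hence, on $\Omega_\star$,

$$\gamma_n^{-1/2}\theta_{n,i}=\sum_{l\le n}\Phi_{n,l}\,G_l(\beta_{l-1})+o_P(1),\tag{14}$$

where $B_{\beta_n}$ is the block containing $i$, and $\beta_{l-1}$ is defined backwards by $W_l\mathbb 1_{B_{\beta_{l-1}}}=\mathbb 1_{B_{\beta_l}}$.

*Step 4: the limit law.* The sequence $\beta_n,\beta_{n-1},\dots$ is a Markov chain with transition matrix $P$, independent of the observations. Write

$$G_l(\beta_{l-1})=\zeta_l+Pg(\beta_l)-Pg(\beta_{l-1}),\qquad\zeta_l:=G_l(\beta_{l-1})-m(\beta_{l-1})+g(\beta_{l-1})-Pg(\beta_l).$$

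The differences of $Pg$ are negligible in (14), by summation by parts and (13).

As $l$ decreases, the $\zeta_l$ are martingale differences for the fields $\sigma(W_j,X_j:l\le j\le n)$. Their conditional covariance is a function $\Lambda(\beta_l)$, whose average over the $k$ blocks is (3). Solve the Poisson equation for $\Lambda(\cdot)-\Lambda$ in the same way. This writes $\Lambda(\beta_l)-\Lambda$ as a bounded martingale difference plus a telescoping term, and (13) gives

$$\sum_l\Phi_{n,l}\Lambda(\beta_l)\Phi_{n,l}^T\to\Sigma\quad\text{in probability}.$$

The Lindeberg condition follows from (13) and from $|\zeta_l|\le C+\sum_b|G_l(b)|$, whose right side is square integrable with a law independent of $l$. By the central limit theorem for martingale arrays [9, Section 3.2], the sum in (14) converges in distribution to $\mathcal N(0,\Sigma)$.

Its first $\nu$ terms are negligible, and the others are independent of $\mathcal F_\nu$. As in Step 2, the limit persists under $\mathbb P(\,\cdot\,|\,\Omega_\star)$. This proves a). ∎

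## 6. REFERENCES

[1] A. Aghajan and B. Touri. Distributed optimization over dependent random networks. arXiv:2010.01956, 2020.

[2] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] P. Bianchi, G. Fort, and W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Trans. on Inform. Theory*, 59(11):7405–7418, 2013.

[4] P. Bianchi, G. Fort, W. Hachem, and J. Jakubowicz. Convergence of a distributed parameter estimator for sensor networks with local averaging of the estimates. In *Proc. IEEE ICASSP*, 2011.

[5] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Trans. on Inform. Theory*, 52(6):2508–2530, 2006.

[6] J. Friedman. On the road coloring problem. *Proc. Amer. Math. Soc.*, 110(4):1133–1135, 1990.

[7] P. Gholami and H. Seferoglu. A tale of two learning algorithms: Multiple stream random walk and asynchronous gossip. arXiv:2504.09792, 2025.

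[8] G.R. Grimmett and M. Holmes. Non-coupling from the past. arXiv:1907.05605, 2019.

[9] P. Hall and C.C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[10] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *Proc. ICML*, pages 5381–5393, 2020.

[11] G. Morral, P. Bianchi, and G. Fort. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956, 2014.

[12] B.T. Polyak and A.B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30(4):838–855, 1992.

[13] V.Yu. Protasov and A.S. Voynov. Sets of nonnegative matrices without positive products. *Linear Algebra Appl.*, 437(3):749–765, 2012.

[14] S.S. Ram, A. Nedić, and V.V. Veeravalli. Incremental stochastic subgradient algorithms for convex optimization. *SIAM J. Optim.*, 20(2):691–717, 2009.

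[15] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[16] T. Yeh and X. Chen. Multi-token random-walk learning via meeting-triggered information exchange. arXiv:2610.14716, 2026.
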